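# The Exact Instance-dependent Sample Complexity of Almost Every Constrained Markov Decision Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning in a constrained Markov decision process (CMDP) that depends smoothly on an unknown finite-dimensional parameter. States and actions may be continuous, and the state may be hidden. For tabular problems, Jiang and Ye (2024) obtained an instance-dependent sample complexity of order $\varepsilon^{-1}\log^2(1/\varepsilon)$, with reward and costs averaged over the training data. Their analysis needs a gap between the corner points of a linear program, and in our setting no such gap need exist. We prove that for almost every strictly feasible pair of parameter and budget, the optimal sample complexity from i.i.d. data is $(\kappa+o(1))/\varepsilon$, and we give a formula for $\kappa$. One resolving algorithm attains this constant, and no algorithm improves on it on a set of positive measure. We assume no gap, margin, curvature or non-degeneracy condition, and the optimal policy need not be unique. The constant is polynomially bounded on average. It vanishes for tabular problems, but can be positive with four hidden states.

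**Key words:** constrained MDP, instance-dependent bound, partial observability, resolving, asymptotic efficiency

## 1. Introduction

A CMDP asks for a policy that maximizes expected reward while keeping several expected costs within budget (Altman 1999). It is a standard model for safe control and dynamic resource allocation. When the model is unknown, order $1/\varepsilon^2$ samples are necessary and sufficient, up to logarithms, for accuracy $\varepsilon$ in the worst case (Vaswani et al. 2022, Liu et al. 2026). This says little about how many samples a given instance requires.

Jiang and Ye (2024) took up that question. They identify an optimal basis of the occupancy-measure linear program (LP) and then resolve it with adaptive budgets, obtaining a bound of $\tilde O(1/\varepsilon)$. They give no lower bound. They also leave three directions open: continuous states and actions, states and rewards that are not observed, and a measure of hardness that does not rely on corner points. The three are linked. With continuous or hidden states there can be infinitely many corner points, and suboptimal ones can be arbitrarily close to optimal. We address all three and determine the optimal constant.

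### 1.1. Main Results and Contributions

We allow any family of CMDPs in which the value of each fixed policy is smooth in a parameter $\theta\in\mathbb R^d$, uniformly over policies. This follows from smoothness of the model and places no condition on the optimal solution. Our main result (Corollary 1) is that, for Lebesgue-almost every strictly feasible parameter and budget, the optimal sample complexity is

$$\frac{\kappa+o(1)}{\varepsilon},\qquad \kappa=\frac{1}{2(1+\|y\|_1)}\ \min_{\pi\text{ optimal}}\operatorname{tr}\big(H(\pi)\,I(\theta)^{-1}\big).$$

Here $y$ is the Lagrange multiplier and $I(\theta)$ is the Fisher information. The matrix $H(\pi)$, defined in (6), measures how quickly $\pi$ loses optimality as $\theta$ moves. The result has three parts.

First, we show that this measure of hardness exists (Theorem 1). The optimal value is in general neither convex nor concave in $\theta$, even after adding a quadratic. We prove that it is nevertheless twice differentiable at almost every parameter and budget.

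Second, we give an algorithm that attains $\kappa$ (Theorem 2). It calls a planner $O(\log N)$ times on $N$ samples. It identifies no basis and needs no instance-dependent input.

Third, we prove a matching lower bound for all algorithms (Theorem 3). This includes algorithms that violate the constraints heavily on some data sets and compensate on others.

We also show that the average of $\kappa$ over a cube of instances of side $\sigma$ is at most a polynomial in the model constants, divided by $\sigma$ (Theorem 4).

**Extension to continuous spaces and partial observability.** The results apply to arbitrary state, action and observation spaces (Proposition 1). We compute positive constants for a continuous admission problem and for a problem with four hidden states.

**The tabular setting.** Here $\kappa=0$ almost everywhere, so $o(1/\varepsilon)$ samples suffice (Proposition 2). The rate $1/\varepsilon$ becomes tight in the settings that Jiang and Ye left open.

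**Scope.** The results are asymptotic, concern a fixed sampling distribution, and assume exact planning. Unlike the tabular bound of Jiang and Ye, they exclude a null set of instances. In our generality this exclusion cannot be avoided (Proposition 3).

### 1.2. Further Related Work

The basis-and-resolving method has been extended to approximate linear programming under a non-degeneracy assumption (Jiang et al. 2025) and to matrix games (Jiang and Zhang 2026). Both extensions work with a finite LP. Resolving itself comes from online resource allocation (Jasin and Kumar 2012, Agrawal et al. 2014). Zaccaria et al. (2026) give finite-time guarantees for partially observed CMDPs using finite-window policies.

For unconstrained problems, rates of order $1/N$ are known under margin conditions (Luedtke and Chambaz 2017, Hu et al. 2021) and under stability conditions (Duan and Wainwright 2024); see also Wang et al. (2026). Hu et al. suggest that the required margin should be generic. Our result shows that the rate is generic, even with unknown constraints.

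Asymptotic analyses of this type are classical in stochastic programming when the solution is finite-dimensional and satisfies second-order conditions (Shapiro 1989, Duchi and Ruan 2021, Elmachtoub et al. 2023). Such conditions are known to be generic in some classes of programs (Spingarn and Rockafellar 1979, Drusvyatskiy and Lewis 2011).

Two of our proofs build on known methods. Theorem 1 adapts the proof of Alexandrov's theorem through Minty's parametrization (Minty 1962, Mignot 1976). Theorem 3 starts from Le Cam's principle that superefficiency is confined to a null set (Le Cam 1953, van der Vaart 1998).

### 1.3. Roadmap

Section 2 states the model, and Section 3 defines the hardness of an instance. Section 4 gives the statistical assumption. Sections 5 and 6 present the algorithm and the bounds, and Section 7 applies them to particular settings. The proofs are in the appendices.

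## 2. Preliminaries

An instance is a pair $z=(\theta,\alpha)$. The parameter $\theta$ is unknown and lies in a bounded open set $\Theta\subset\mathbb R^d$. The budget $\alpha\in\mathbb R^K$ is known, and $K=0$ is allowed. A policy $\pi$ may randomize and may use the observed history. Its values are

$$V_k(\pi,\theta)=\mathbb E^\pi_\theta\Big[\sum_{t\ge0}\gamma^t c_k(s_t,a_t)\Big],\qquad k=0,\dots,K,$$

where $\gamma\in(0,1)$, $c_0$ is the reward and $c_1,\dots,c_K$ are the costs. Finite horizons are also allowed. With $\mathbf V=(V_1,\dots,V_K)$, the optimal value is

$$W(z)=\max_{\pi\in\Pi}\{V_0(\pi,\theta):\ \mathbf V(\pi,\theta)\le\alpha\}.\tag{1}$$

Let $\mathcal Z\subset\Theta\times\mathbb R^K$ be the open set of instances in which some policy satisfies every constraint strictly. We identify a policy with its value map $\theta\mapsto(V_0,\dots,V_K)(\pi,\theta)$.

**Assumption 1.** The set $\Pi$ is convex and compact in $C^2(\mathbb R^d)^{K+1}$. For some $L\ge1$ and all $\pi$ and $k$, the quantities $|V_k|$, $|\nabla V_k|$ and $\|\nabla^2V_k\|$ are at most $L$, and $\nabla^2V_k$ is $L$-Lipschitz.

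Only the derivative bounds near $\overline\Theta$ are a restriction. Convexity holds because a policy can be drawn at random at time zero. A smooth cutoff extends the value maps to $\mathbb R^d$, and their closure is then compact by the Arzelà–Ascoli theorem. Passing to the closure leaves $W$ unchanged on $\mathcal Z$, and any output in the closure can be replaced by an actual policy within $N^{-2}$.

An algorithm receives $\alpha$ and $N$ i.i.d. samples from a distribution $P_\theta$ that is measurable in $\theta$. It returns a policy $\hat\pi_N$. One sample may be a round of queries to a generative model, or a trajectory of a fixed behavior policy. As in Jiang and Ye (2024), performance is averaged over the data:

$$\mathrm{Regret}_0(N)=W(z)-\mathbb E_\theta V_0(\hat\pi_N,\theta),\qquad \mathrm{Regret}_k(N)=\mathbb E_\theta V_k(\hat\pi_N,\theta)-\alpha_k\quad(k\ge1).\tag{2}$$

The *sample complexity* $N_z(\varepsilon)$ is the least $N_0$ such that all $K+1$ regrets are at most $\varepsilon$ for every $N\ge N_0$.

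If $K=0$, Markov's inequality turns (2) into a guarantee for the realized policy. If $K\ge1$, the averaging is in general needed to beat $1/\varepsilon^2$, as Example 1 shows.

### 2.1. Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathrm{Id}$ for the identity matrix. The symbol $\nabla$ acts on $\theta$. When two instances are compared, $\Delta\theta=\theta'-\theta$, and likewise for other quantities. "Almost every" refers to Lebesgue measure.

## 3. Problem Reformulation and Overview of Our Approach

Define

$$U_y(\pi,\theta)=V_0(\pi,\theta)-y\cdot\mathbf V(\pi,\theta),\qquad \mathcal L(\pi,y;z)=U_y(\pi,\theta)+y\cdot\alpha .$$

For $z\in\mathcal Z$, strong duality holds. The saddle points of $\mathcal L$ on $\Pi\times\mathbb R^K_+$ form a nonempty compact convex set $\Pi^*(z)\times Y^*(z)$, where $\Pi^*(z)$ is the set of solutions of (1). If some policy has slack $\zeta$ in every constraint, then every $y\in Y^*(z)$ has $\|y\|_1\le2L/\zeta$.

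Suppose that $\pi'$ was planned for $z'$, with planned slack $s'=\alpha'-\mathbf V(\pi',\theta')$, and is used in $z$. Given $y\in Y^*(z)$, its *loss* is

$$\ell_z(\pi',z')=W(z)-V_0(\pi',\theta)+y\cdot\big(\mathbf V(\pi',\theta)+s'-\alpha\big).\tag{3}$$

This equals $W(z)-\mathcal L(\pi',y;z)+y\cdot s'$, so it is nonnegative whenever $s'\ge0$.

### 3.1. Characterization of Instance Hardness

The optimal policy can change discontinuously with $z$. We therefore study the gradients of the Lagrangian with respect to $z$ at its saddle points:

$$\partial W(z)=\{(p,y):\ p=\nabla U_y(\pi,\theta),\ \pi\in\Pi^*(z),\ y\in Y^*(z)\}.$$

**Theorem 1.** *Under Assumption 1, there is a Borel set $\mathcal Z_0\subset\mathcal Z$, with $\mathcal Z\setminus\mathcal Z_0$ null, such that the following holds for every $z\in\mathcal Z_0$. The set $\partial W(z)$ is a single point $g=(p,y)$, and there is a symmetric matrix $D$ such that, as $u\to0$,*

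$$\sup_{g'\in\partial W(z+u)}|g'-g-Du|=o(|u|),\tag{4}$$

$$W(z+u)=W(z)+g\cdot u+\tfrac12u^\top Du+o(|u|^2).\tag{5}$$

The proof is in Appendix A.2. Write $W_{\theta\theta}$ and $W_{\alpha\alpha}$ for the diagonal blocks of $D$. By (4), the mixed block consists of the derivatives $\nabla y_k$ of the multipliers. For $z\in\mathcal Z_0$ and any $\pi\in\Pi$, put

$$H(\pi)=W_{\theta\theta}-\nabla^2U_y(\pi,\theta)+\sum_{k=1}^K\Big(\nabla y_k\,\nabla V_k(\pi,\theta)^\top+\nabla V_k(\pi,\theta)\,\nabla y_k^\top\Big).\tag{6}$$

We define the hardness of $z$ by

$$\Gamma(z)=\min_{\pi\in\Pi^*(z)}\tfrac12\operatorname{tr}\big(H(\pi)I(\theta)^{-1}\big),\qquad \kappa(z)=\frac{\Gamma(z)}{1+\|y\|_1},\tag{7}$$

where $I(\theta)$ is the information matrix of Section 4. The next lemma, proved in Appendix A.3, explains the meaning of $H$.

**Lemma 1.** *Let $z\in\mathcal Z_0$. As $z'\to z$, the following hold uniformly over $\pi\in\Pi^*(z)$, $\pi'\in\Pi^*(z')$ and the multiplier at $z'$.*

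*(a) $0\le\ell_z(\pi',z')=O(|z'-z|^2)$.*

*(b) If $\alpha'=\alpha$, then $\ell_z(\pi',z')=\frac12\Delta\theta^\top H(\pi')\Delta\theta+o(|\Delta\theta|^2)$.*

*(c) If $\alpha'=\alpha$, then $\ell_{z'}(\pi,z)=\frac12\Delta\theta^\top H(\pi)\Delta\theta+o(|\Delta\theta|^2)$. In particular, $H(\pi)\succeq0$.*

### 3.2. Overview of Our Approach

By Lemma 1, planning in an estimated model incurs a loss of order $1/N$. This alone does not bound the regrets. The planner sees the estimation error and can exploit it, so it may exceed the budgets systematically by much more than $1/N$.

We measure this excess on fresh data and repay it by giving a small weight to a policy planned with a shifted budget. That policy has its own excess, which a third policy repays, and so on. The errors telescope. By Lemma 1(a), the cost of each shift is only quadratic in its size.

## 4. Construct Estimates in CMDP

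We require the statistical model to be regular in the classical sense.

**Assumption 2.** There are estimators $\hat\theta_n$ based on $n$ samples, and a continuous positive definite matrix function $I$ on $\Theta$ with bounded inverse, such that the following hold at every $\theta\in\Theta$.

(a) The estimators satisfy

$$\mathbb E_\theta\hat\theta_n-\theta=o(1/n),\qquad n\,\mathbb E_\theta(\hat\theta_n-\theta)(\hat\theta_n-\theta)^\top\to I(\theta)^{-1},\qquad \mathbb E_\theta|\hat\theta_n-\theta|^4=O(n^{-2}).$$

(b) There are statistics $Z_N$ and events $G_N$ with the following property. For each fixed $h\in\mathbb R^d$ and $\theta_h=\theta+h/\sqrt N$, we have $P^N_{\theta_h}(G_N^c)=o(1/N)$. On $G_N$, the law $P^N_{\theta_h}$ has density

$$\exp\big(h\cdot Z_N-\tfrac12h^\top I(\theta)h+o(1)\big)$$

with respect to $P^N_\theta$, where the $o(1)$ term is uniform on $G_N$.

The upper bound uses only (a), and the lower bound uses only (b). Both parts hold for empirical frequencies with positive probabilities, and for least squares in a Gaussian linear model with a fixed full-rank design.

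They also hold whenever samples take finitely many values and $\theta\mapsto P_\theta$ smoothly embeds a neighborhood of $\overline\Theta$ in the open simplex. Near the model, the maximum likelihood estimator is then a smooth function of the frequencies. Extending this function smoothly and subtracting its estimated $1/n$ bias gives (a). For (b), let $G_N$ be the event that the frequencies are within $N^{-1/4}$ of $P_\theta$, and apply Taylor's theorem.

## 5. Algorithm Design

Assumptions 1 and 2 are in force throughout Sections 5 and 6.

We first fix a planner $\pi^\circ:\mathbb R^{d+K}\to\Pi$. On $\mathcal Z_0$ it returns a minimizer in (7). On $\mathcal Z\setminus\mathcal Z_0$ it returns any optimal policy, and elsewhere it returns a fixed policy. By (5), $g$ and $D$ are pointwise limits of difference quotients of $W$, so they are Borel. The measurable maximum theorem (Aliprantis and Border 2006, Theorem 18.19) then shows that $\Gamma$ is Borel and that $\pi^\circ$ can be chosen Borel.

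The algorithm has two design inputs. A number $\tau\in(0,1/4]$ sets the share of data used for corrections. A Borel function $\lambda:\mathbb R^{d+K}\to\mathbb R$ sets the permitted constraint violation, which will be $\lambda(z)/N$.

**Algorithm 1 (Geometric resolving).**

1. Set $J=\lceil\frac13\log_2N\rceil$. Let $w_j=\tau^24^{-j}$ for $1\le j\le J$, and let $w_0=1-\sum_{j\ge1}w_j$.
2. Split the data into a pilot block of size $\lfloor\tau N\rfloor$, a main block of size $\lfloor(1-2\tau)N\rfloor$, and blocks of sizes $n_j=\lfloor\tau2^{-j}N\rfloor$ for $1\le j\le J$. If a block is empty, return any policy.
3. Let $\tilde\theta,\theta_0,\theta_1,\dots,\theta_J$ be the estimates from these blocks. Add independent $\mathcal N(0,\tau^2\mathrm{Id}/N)$ noise to $\tilde\theta$ and to $\theta_0$.
4. Set $\alpha^0=\alpha$, $\pi_0=\pi^\circ(\theta_0,\alpha)$ and $\tilde\pi=\pi^\circ(\tilde\theta,\alpha)$.
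5. Let $\tilde\lambda$ be $\lambda(\tilde\theta,\alpha)$ clipped to $[-1/\tau,1/\tau]$. Set $\beta=0$ if $\tilde\theta\notin\Theta$, and otherwise set
$$\beta_k=\tfrac12\operatorname{tr}\big(\nabla^2V_k(\tilde\pi,\tilde\theta)I(\tilde\theta)^{-1}\big)+\tilde\lambda,\qquad 1\le k\le K.$$
6. For $j=1,\dots,J$:
   - Set $e_j=\mathbf V(\pi_{j-1},\theta_j)-\mathbf V(\pi_{j-1},\theta_0)$.
   - If $j=1$, subtract $\mathbf V(\tilde\pi,\theta_1)-\mathbf V(\tilde\pi,\theta_0)+\beta/N$ from $e_1$.
   - Set $\alpha^j=\alpha-(w_{j-1}/w_j)e_j$ and resolve: $\pi_j=\pi^\circ(\theta_0,\alpha^j)$.
7. Output the mixture $\hat\pi_N=\sum_{j=0}^Jw_j\pi_j$.

The vector $e_j$ estimates the unplanned consumption of $\pi_{j-1}$. The weights decrease faster than the block sizes, so the later corrections are cheap.

The first correction needs more care, because $w_0/w_1$ is large. We use the pilot policy as a control variate, which removes the leading noise from $e_1$. This requires $\tilde\pi$ and $\pi_0$ to be close. The noise added in step 3 ensures this for almost every instance, even though $\pi^\circ$ may be discontinuous.

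## 6. Theoretical Analysis

### 6.1. Regret Bounds

**Theorem 2.** *Fix $\lambda$. For almost every $z\in\mathcal Z$ there is a constant $C$ such that, for every sufficiently small $\tau$, Algorithm 1 satisfies*

$$\limsup_N N\,\mathrm{Regret}_0(N)\le\Gamma(z)-\lambda(z)\|y\|_1+C\tau,$$

$$\limsup_N N\,\mathrm{Regret}_k(N)\le\lambda(z)+C\tau\qquad(k\ge1).$$

*Moreover, there is a sequence $\tau_N\to0$, not depending on $z$, for which both bounds hold almost everywhere without the term $C\tau$.*

The proof is in Appendix B.1. With $\lambda=0$, the reward regret is at most $(\Gamma+o(1))/N$ and the violations are at most $o(1/N)$. With a negative constant $\lambda$, the averaged constraints hold exactly for all large $N$.

### 6.2. A Matching Lower Bound

The trade-off in Theorem 2 is the best possible.

**Theorem 3.** *Fix $\alpha$ and any algorithm. For almost every $\theta$ such that $z=(\theta,\alpha)\in\mathcal Z_0$ and $\limsup_N N\max_{0\le k\le K}\mathrm{Regret}_k(N)<\infty$, we have*

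$$\limsup_N N\Big(\mathrm{Regret}_0(N)+\sum_{k=1}^Ky_k\,\mathrm{Regret}_k(N)\Big)\ge\Gamma(z).$$

*Sketch of proof.* We train at $\theta_h$ and evaluate the Lagrangian gap at $\theta_u$. For a single output policy, we cannot expand this gap to second order in $u$. The policy may be far from feasible, and the multiplier has only one derivative. The *averaged* policy is nearly feasible, so its gap is quadratic in $u$ in the limit.

As a function of $h$, the same limit is a Laplace transform, up to a known factor. Uniqueness of Laplace transforms shows that the gap remains quadratic after conditioning on the limiting statistic. A Gaussian Bayes calculation then gives $\Gamma$. The full proof is in Appendix B.2.

### 6.3. Sample Complexity Bounds

**Corollary 1.** *There is one algorithm such that*

$$\limsup_{\varepsilon\to0}\ \varepsilon N_z(\varepsilon)=\kappa(z)\qquad\text{for almost every }z\in\mathcal Z.$$

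*For every algorithm, this upper limit is at least $\kappa(z)$ almost everywhere.*

*Proof.* Let $R_N=\max_{0\le k\le K}\mathrm{Regret}_k(N)$. The weighted sum of regrets in Theorem 3 lies between $0$ and $(1+\|y\|_1)R_N$. Hence $\limsup NR_N\ge\kappa$ almost everywhere, for every algorithm. Theorem 2, with $\lambda=\kappa$ on $\mathcal Z_0$, gives $\limsup NR_N\le\kappa$. Finally, $\limsup\varepsilon N_z(\varepsilon)=\limsup NR_N$ by the definition of $N_z$. ∎

A constant that is finite almost everywhere could still be very large on most instances. The next theorem, proved in Appendix B.3, rules this out.

**Theorem 4.** *Let $Q\subset\mathcal Z$ be a closed axis-parallel cube of side $\sigma\le1$. Suppose that on $Q$ all multipliers satisfy $\|y\|_1\le\Lambda$, where $\Lambda\ge1$, and that $\|I(\theta)^{-1}\|\le v$. Then*

$$\frac1{\operatorname{vol}Q}\int_Q\Gamma(z)\,dz\le\frac{10\,d\,(K+1)^2L^2\Lambda\,v}{\sigma}.$$

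## 7. Extensions

The propositions in this section are proved in Appendix C.

### 7.1. Continuous Spaces and Partial Observability

Let states, observations and actions lie in standard Borel spaces. The initial state and observation have a density $\mu_\theta$. Given $(s,a)$, the next state and observation have a density $q_\theta(\cdot\mid s,a)$. The mean reward and costs $c_{k,\theta}(s,a)$ may also depend on $\theta$. A policy sees only observations and its own past actions.

**Proposition 1.** *Suppose that $\mu_\theta$, $q_\theta$ and $c_{k,\theta}$ are $C^3$ in $\theta$ near $\overline\Theta$. Suppose that their derivatives of orders $0$ to $3$ are bounded uniformly in $(\theta,s,a)$, in $L^1$ for the densities and in absolute value for $c_{k,\theta}$. Then Assumption 1 holds, after the cutoff and closure of Section 2, with $L=O((1-\gamma)^{-4})$.*

This covers finite partially observed CMDPs whose probabilities are smooth in $\theta$. It also covers the nonlinear systems $s_{t+1}=\theta\,\varphi(s_t,a_t)+\mathcal N(0,\mathrm{Id})$, where $\theta$ is a matrix and $\varphi$ is any bounded measurable feature map.

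In the following examples, $\Theta=(1/4,3/4)$.

**Example 1 (admission control).** A request has an observed value, uniform on $[0,1]$. Accepting it consumes a Bernoulli($\theta$) amount of a resource, and each sample is one such Bernoulli variable. Accepting the best fraction $x$ of requests gives $V_0=x-x^2/2$ and $V_1=\theta x$. For $0<\alpha<\theta$, the optimum is $x=\alpha/\theta$, with $y=1/\theta-\alpha/\theta^2$. Formula (6) gives $H=\alpha^2/\theta^4$, so

$$\Gamma=\frac{\alpha^2(1-\theta)}{2\theta^3}.$$

A realized policy that is $\varepsilon$-optimal and $\varepsilon$-feasible accepts with probability $\alpha/\theta+O(\varepsilon)$. It therefore determines $\theta$ to within $O(\varepsilon)$, which takes order $1/\varepsilon^2$ samples. This is why (2) averages over the data.

**Example 2 (four hidden states).** Let $K=0$ and $\gamma\ge3/4$. The actions are $a\in\{0,1\}$, and the policy observes nothing. The states are as follows.

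- State $A$ pays $a/2$ and persists with probability $1/(2\gamma)$.
- State $B$ pays $-a/2$ and persists with probability $1/(2\gamma)$.
- State $C$ pays $-a/4$. It moves to $B$ with probability $a/(2\gamma)$ and persists with probability $1/(4\gamma)$.
- State $O$ is absorbing, pays nothing, and receives all remaining probability.

For an action sequence, put $x=\sum_ta_t2^{-t-1}$. The values from $A$, $B$ and $C$ are $x$, $-x$ and $-x^2$, as one checks by substituting $x=(a_0+x')/2$ in the one-step recursions.

Start in $A$, $O$ and $C$ with probabilities $\theta/2$, $(1-\theta)/2$ and $1/2$. Let each sample be one simulated initial state. Then $W=\theta^2/8$, $H=1/4$ and $I^{-1}=2\theta(1-\theta)$. Hence $\kappa=\theta(1-\theta)/4>0$.

### 7.2. The Tabular Setting

**Proposition 2.** *Suppose that there is a finite set $\Pi_0\subset\Pi$ such that every $z\in\mathcal Z$ has an optimal policy in the convex hull of $\Pi_0$. Then $\kappa=0$ almost everywhere.*

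For a tabular CMDP, $\Pi_0$ can be the set of deterministic stationary policies. Almost every tabular instance can therefore be learned with $o(1/\varepsilon)$ samples, without knowledge of any gap.

### 7.3. The Exceptional Instances

**Proposition 3.** *There is a family satisfying Assumptions 1 and 2, with $d=1$ and $K=0$, that has the following property. For every algorithm there is a dense set of parameters at which $\mathrm{Regret}_0(N)>1/(\sqrt N\log N)$ for infinitely many $N$.*

## 8. Concluding Remarks

For almost every instance of a smooth family of CMDPs, the optimal sample complexity is $(\kappa+o(1))/\varepsilon$. The constant is determined by the Fisher information and by the second-order behavior of the optimal value, and a resolving algorithm attains it.

We have kept the sampling distribution fixed. A learner that makes $N$ adaptive choices among $M$ possible queries can be simulated from $N$ full rounds of queries. Such adaptivity therefore saves at most a factor of $M$, but its exact constant remains open. It would also be useful to have a finite-sample version of Theorem 2 with an explicit choice of $\tau_N$.

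## Appendix A. Missing Proofs in Section 3

We use three standard facts (Federer 1969, Sections 2.9, 3.1 and 3.2).

- **(F1)** A Lipschitz map $\mathbb R^n\to\mathbb R^n$ sends the set of points at which it has no invertible derivative to a null set.
- **(F2)** Let $T:A\to\mathbb R^n$ be injective on a Borel set $A\subset\mathbb R^n$, and differentiable relative to $A$ at each point. Then $\int_A|\det DT|\le\operatorname{vol}T(A)$.
- **(F3)** Almost every point of a measurable set is a density point. A Borel map $f$ from $\mathbb R^n$ to a separable metric space is approximately continuous at almost every $x$. That is, for each $\eta>0$, the set where $f$ is farther than $\eta$ from $f(x)$ has density zero at $x$.

### A.1. A Basic Inequality

Let $Q\subset\mathcal Z$ be a closed cube. By compactness, all multipliers on $Q$ satisfy $\|y\|_1\le\Lambda$ for some $\Lambda$. Take saddle points $(\pi,y)$ and $(\pi',y')$ at $z,z'\in Q$, with gradients $p$ and $p'$.

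Since $W(z')=V_0(\pi',\theta')$, definition (3) gives

$$\ell_z(\pi',z')=W(z)-W(z')+y\cdot\Delta\alpha+U_y(\pi',\theta')-U_y(\pi',\theta).$$

Expand the last difference around $\theta'$ and use $U_y=U_{y'}+\Delta y\cdot\mathbf V$. For some $\bar\theta$ between $\theta$ and $\theta'$,

$$\begin{aligned}\ell_z(\pi',z')={}&W(z)-W(z')+y\cdot\Delta\alpha+p'\cdot\Delta\theta\\&+\sum_k\Delta y_k\,\nabla V_k(\pi',\theta')\cdot\Delta\theta-\tfrac12\Delta\theta^\top\nabla^2U_y(\pi',\bar\theta)\Delta\theta .\end{aligned}\tag{8}$$

Adding the same identity with $z$ and $z'$ exchanged gives

$$\begin{aligned}0\le\ell_z(\pi',z')+\ell_{z'}(\pi,z)\le{}&\Delta p\cdot\Delta\theta-\Delta y\cdot\Delta\alpha\\&+2L\sqrt K|\Delta y||\Delta\theta|+L(1+\Lambda)|\Delta\theta|^2.\end{aligned}\tag{9}$$

For $b>0$, define

$$a=1+L(1+\Lambda)+2KL^2/b,\qquad m=(p+a\theta,\ by-\alpha).$$

The cross term in (9) is at most $\frac b2|\Delta y|^2+\frac{2KL^2}{b}|\Delta\theta|^2$. Therefore

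$$\Delta m\cdot(\Delta\theta,\Delta y)\ge|\Delta\theta|^2+\tfrac b2|\Delta y|^2.\tag{10}$$

### A.2. Proof of Theorem 1

Countably many cube interiors cover $\mathcal Z$, so it suffices to treat the interior of $Q$. The set

$$\mathcal G=\{(z,p,y):z\in Q,\ (p,y)\in\partial W(z)\}$$

is compact, because $\Pi$ is compact and limits of saddle points are saddle points.

**Step 1: Proof of (4).** Take $b=2$. Then (10) gives $|(\Delta\theta,\Delta y)|\le|\Delta m|$. Both $p$ and $\alpha$ are linear functions of $(m,\theta,y)$. Hence $m$ determines the point of $\mathcal G$, and $z=\psi(m)$ for a Lipschitz map $\psi$. Extend $\psi$ to a Lipschitz map from $\mathbb R^{d+K}$ to itself.

By (F1), for every $z$ outside a Borel null set, $\psi$ has an invertible derivative at each point of $\psi^{-1}(z)$. Fix such a $z$ in the interior of $Q$. All points of $\psi^{-1}(z)$ are isolated. The values of $m$ that arise from $\partial W(z)$ lie in $\psi^{-1}(z)$. They form a connected set, being a continuous image of $\Pi^*(z)\times Y^*(z)$. There is therefore only one such value $m$, and $\partial W(z)$ is a single point.

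Let $m'$ arise from any point of $\partial W(z')$. Compactness of $\mathcal G$ shows that $m'\to m$ as $z'\to z$. Since $D\psi(m)$ is invertible,

$$m'-m=D\psi(m)^{-1}(z'-z)+o(|z'-z|).$$

As $(p,y)$ is a linear function of $(m,z)$, this proves (4) for some matrix $D$.

**Step 2: Proof of (5) and of symmetry.** For saddle points $(\pi_i,y^i)$ at $z_i$, $i=1,2$, we have

$$\mathcal L(\pi_1,y^2;z_2)-\mathcal L(\pi_1,y^2;z_1)\le W(z_2)-W(z_1)\le\mathcal L(\pi_2,y^1;z_2)-\mathcal L(\pi_2,y^1;z_1).$$

So $W$ is Lipschitz on $Q$. Let $z_2\to z_1$ along a direction $e$. The limit points of $\pi_2$ and $y^2$ lie in $\Pi^*(z_1)$ and $Y^*(z_1)$. Hence, wherever the derivative of $W$ along $e$ exists, it lies between the minimum and the maximum of $g_1\cdot e$ over $g_1\in\partial W(z_1)$.

Integrating along a segment and using (4), we obtain

$$W(z+u')-W(z+u)=\big(g+\tfrac12D(u+u')\big)\cdot(u'-u)+o(|u|^2+|u'|^2).$$

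The case $u=0$ is (5). Substituting (5) on the left gives $u'^\top Du-u^\top Du'=o(|u|^2+|u'|^2)$, so $D$ is symmetric. ∎

### A.3. Proof of Lemma 1

By (4), $\Delta p$ and $\Delta y$ are $O(|z'-z|)$. Both losses in (9) are nonnegative, so (a) follows.

Now let $\Delta\alpha=0$. By (4) and (5),

$$p'=p+W_{\theta\theta}\Delta\theta+o(|\Delta\theta|),\qquad\Delta y_k=\nabla y_k\cdot\Delta\theta+o(|\Delta\theta|),$$

$$W(z')-W(z)=p\cdot\Delta\theta+\tfrac12\Delta\theta^\top W_{\theta\theta}\Delta\theta+o(|\Delta\theta|^2).$$

Substituting these in (8) gives (b). Substituting them in (8) with $z$ and $z'$ exchanged gives the expansion in (c). That loss is nonnegative, so $H(\pi)\succeq0$. ∎

## Appendix B. Missing Proofs in Section 6

### B.1. Proof of Theorem 2

Fix $z\in\mathcal Z_0$ such that $\pi^\circ(\cdot,\alpha)$ and $\lambda(\cdot,\alpha)$ are approximately continuous at $\theta$. By (F3), for each $\alpha$ this excludes only a null set of $\theta$. Fix $\tau$ with $|\lambda(z)|\le1/\tau$.

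Below, $C$ and $O(\cdot)$ may depend on $z$ but not on $\tau$. The constant $C_\tau$ and the terms $o(\cdot)$ may also depend on $\tau$, and $N$ is large. Write

$$z_j=(\theta_0,\alpha^j),\qquad s_j=\alpha^j-\mathbf V(\pi_j,\theta_0),\qquad \ell_j=\ell_z(\pi_j,z_j),$$

$$d_j=\mathbf V(\pi_j,\theta)-\mathbf V(\pi_j,\theta_0).$$

**Step 1: Decomposition.** Let $\rho=\sum_jw_j(\mathbf V(\pi_j,\theta)+s_j-\alpha)$. The $j$-th term equals $w_j(\alpha^j-\alpha+d_j)$. The budget update therefore gives

$$\rho=\sum_{j=0}^{J-1}w_j(d_j-e_{j+1})+w_Jd_J.\tag{11}$$

By (2) and (3),

$$\mathrm{Regret}_0=\sum_jw_j\mathbb E\ell_j-y\cdot\mathbb E\rho,\qquad\mathrm{Regret}_k=\mathbb E\rho_k-\sum_jw_j\mathbb Es_{j,k}.\tag{12}$$

In a fixed neighborhood of $z$, Lemma 1(a) applies and $s_j\ge0$. Outside it, $|\ell_j|$ and $|s_j|$ are at most $C(1+|z_j-z|)$. Thus in all cases

$$|\ell_j|\le C|z_j-z|^2,\qquad s_{j,k}\ge-C|z_j-z|^4.\tag{13}$$

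**Step 2: The first two policies converge.** The vector $\sqrt N(\theta_0-\theta)$ is tight. Because of the added noise, its density is at most $C_\tau$. Hence $\theta_0$ falls in any set of density zero at $\theta$ with probability tending to zero. The same is true of $\tilde\theta$.

By approximate continuity, $\pi_0$ and $\tilde\pi$ tend in probability to $\pi^\circ(z)$ in $C^2$, and $\tilde\lambda$ tends in probability to $\lambda(z)$. In particular, the function

$$\phi=\mathbf V(\pi_0,\cdot)-\mathbf V(\tilde\pi,\cdot)$$

has a bounded $C^2$ norm that tends to zero in probability. We also have

$$N\,\mathbb E(\theta_0-\theta)(\theta_0-\theta)^\top\to\frac{I(\theta)^{-1}}{1-2\tau}+\tau^2\mathrm{Id}=I(\theta)^{-1}+O(\tau).\tag{14}$$

**Step 3: The losses and slacks.** By (13) and the fourth-moment bound, $N\ell_0$ is uniformly integrable. Lemma 1(b), Step 2 and (14) then give

$$N\,\mathbb E\ell_0=\Gamma(z)+O(\tau)+o(1).\tag{15}$$

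Next, $e_1=\phi(\theta_1)-\phi(\theta_0)-\beta/N$, so

$$|e_1|\le C\|\phi\|_{C^2}|\theta_1-\theta_0|+C_\tau/N.$$

The Cauchy–Schwarz inequality gives $\mathbb E|\alpha^1-\alpha|^2=o(1/N)$. For $j\ge2$ we have $|\alpha^j-\alpha|\le C|\theta_j-\theta_0|$, and so $\mathbb E|z_j-z|^2\le C2^j/(\tau N)$. For every $j$ we also have $\mathbb E|z_j-z|^4\le C_\tau4^j/N^2$. Using (13) and $w_j=\tau^24^{-j}$, we obtain

$$N\sum_{j\ge1}w_j\mathbb E|\ell_j|\le C\tau+o(1),\qquad N\sum_{j\ge0}w_j\mathbb Es_{j,k}\ge-\frac{C_\tau J}{N}.\tag{16}$$

**Step 4: The mean of $\rho$.** For $1\le j<J$,

$$d_j-e_{j+1}=\mathbf V(\pi_j,\theta)-\mathbf V(\pi_j,\theta_{j+1}),$$

and $\theta_{j+1}$ is independent of $\pi_j$. By Taylor's theorem and Assumption 2(a), the mean of this difference is at most $C/n_{j+1}$ in norm. These terms contribute $O(\tau/N)$ to the mean of (11). The last term of (11) has mean $O(N^{-2/3}N^{-1/2})=o(1/N)$.

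The remaining term is

$$d_0-e_1=\big[\phi(\theta)-\phi(\theta_1)\big]-\big[\mathbf V(\tilde\pi,\theta_0)-\mathbf V(\tilde\pi,\theta)\big]+\beta/N.$$

Since $\theta_1$ is independent of $\phi$, the mean of the first bracket has norm at most $C\,\mathbb E\|\phi\|_{C^2}/n_1=o(1/N)$. Put

$$t_k=\tfrac12\operatorname{tr}\big(\nabla^2V_k(\pi^\circ(z),\theta)I(\theta)^{-1}\big).$$

The estimate $\theta_0$ is independent of $\tilde\pi$ and has bias $o(1/N)$. By Taylor's theorem, Step 2 and (14), the $k$-th coordinate of the second bracket has mean $(t_k+O(\tau)+o(1))/N$. Bounded convergence gives $\mathbb E\beta_k\to t_k+\lambda(z)$. Since $w_0=1-O(\tau^2)$, we conclude that

$$N\,\mathbb E\rho_k=\lambda(z)+O(\tau)+o(1).\tag{17}$$

Substituting (15)–(17) in (12) proves the first claim.

**Step 5: Choice of $\tau_N$.** For $\tau=1/i$ with $i\ge4$, let $\xi_{N,i}(z)$ be the largest of the numbers

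$$0,\qquad N\,\mathrm{Regret}_0-\Gamma+\lambda\|y\|_1,\qquad N\,\mathrm{Regret}_k-\lambda\quad(k\ge1).$$

These functions are Borel. We have shown that $\xi_i=\limsup_N\xi_{N,i}$ tends to zero almost everywhere as $i\to\infty$.

Choose increasing integers $N_i$ such that the set

$$\Big\{z\in\mathcal Z_0:\ \sup_{N\ge N_i}\xi_{N,i}(z)>\xi_i(z)+1/i\Big\}$$

has standard Gaussian measure at most $2^{-i}$. Set $\tau_N=1/i$ for $N_i\le N<N_{i+1}$. By the Borel–Cantelli lemma, almost every $z$ belongs to only finitely many of these sets. This proves the second claim. ∎

### B.2. Proof of Theorem 3

We suppress $\alpha$ and write $y(\theta)$ for the multiplier. Suppose that the claim fails on a set of positive measure. By countable additivity, there are constants $c,C,N_0$, a set $\mathcal K\subset\{1,\dots,K\}$, and a set $E$ of positive measure with the following properties. At every $\theta\in E$, we have $(\theta,\alpha)\in\mathcal Z_0$ and $\{k:y_k(\theta)>0\}=\mathcal K$. Moreover, for all $N\ge N_0$,

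$$N\max_{0\le k\le K}\mathrm{Regret}_k\le C,\qquad N\Big(\mathrm{Regret}_0+\sum_{k\ge1}y_k\mathrm{Regret}_k\Big)\le c<\Gamma(\theta).\tag{18}$$

Fix a density point $\theta\in E$, and write $I=I(\theta)$ and $\theta_h=\theta+h/\sqrt N$. The indicators of $\sqrt N(E-\theta)$ tend to $1$ locally in $L^1$, and hence almost everywhere along a subsequence. We restrict $N$ to this subsequence. There is then a countable dense set $\mathcal H\subset\mathbb R^d$ such that, for each $h\in\mathcal H$, we have $\theta_h\in E$ for all large $N$.

For $h,u\in\mathcal H$, define

$$f_N(\pi,u)=N\big[W(\theta_u)-\mathcal L(\pi,y(\theta_u);\theta_u)\big],\qquad\Psi_N(h,u)=\mathbb E_{\theta_h}f_N(\hat\pi_N,u).$$

Then $0\le f_N\le O(N)$, and $\Psi_N(h,h)\le c$ by (18). The mean policy $\bar\pi_h=\mathbb E_{\theta_h}\hat\pi_N$ lies in $\Pi$. Since $f_N$ is affine in $\pi$, we have $\Psi_N(h,u)=f_N(\bar\pi_h,u)$.

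**Step 1: The limit is quadratic in $u$.** At $\theta_h$, the weighted sum of regrets in (18) is nonnegative, and each regret is at most $C/N$. For $k\in\mathcal K$ we have $y_k(\theta_h)\to y_k(\theta)>0$. Hence $|\mathrm{Regret}_k|=O(1/N)$ at $\theta_h$, and so

$$V_k(\bar\pi_h,\theta_u)-\alpha_k=O(N^{-1/2})\qquad(k\in\mathcal K).$$

By (4), replacing $y_k(\theta_u)$ with $y_k(\theta)+\nabla y_k\cdot u/\sqrt N$ therefore changes $f_N(\bar\pi_h,u)$ by $o(1)$. For $k\notin\mathcal K$ this replacement is exact. Indeed, $y_k$ vanishes on $E$, and $\nabla y_k=0$ because multipliers are nonnegative.

After the replacement, (5) and Taylor's theorem give

$$\Psi_N(h,u)=\Psi_N(h,h)+b_N(h)\cdot(u-h)+\tfrac12(u-h)^\top H(\bar\pi_h)(u-h)+o(1)$$

for some vectors $b_N(h)$. Choose $d+1$ points $u\in\mathcal H$ whose convex hull has $h$ in its interior. Since $\Psi_N(h,u)\ge0$ at these points, $b_N(h)$ is bounded in $N$.

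Pass to a diagonal subsequence along which $\Psi_N(h,h)$, $b_N(h)$ and $\bar\pi_h$ converge for every $h\in\mathcal H$. By (18), the limit $\pi_h$ of $\bar\pi_h$ belongs to $\Pi^*(\theta)$. Thus $\Psi_N\to\Psi$ on $\mathcal H^2$, where $\Psi(h,\cdot)$ is a polynomial of degree at most two with Hessian $H(\pi_h)$, and $\Psi(h,h)\le c$.

**Step 2: The limit is a Laplace transform in $h$.** Put $R_h(x)=\exp(h\cdot x-\frac12h^\top Ih)$. For $u\in\mathcal H$, define a nonnegative measure on $\mathbb R^d$ by

$$\nu_{N,u}(B)=\mathbb E_\theta\big[f_N(\hat\pi_N,u)\,\mathbf 1_{G_N}\mathbf 1\{Z_N\in B\}\big].$$

Assumption 2(b) and the bound $f_N=O(N)$ give

$$\Psi_N(h,u)=(1+o(1))\int R_h\,d\nu_{N,u}+o(1).$$

For any $r$, the function $e^{r|x|}$ is bounded by a finite positive combination of functions $R_h$ with $h\in\mathcal H$. So every exponential moment of $\nu_{N,u}$ is bounded for large $N$. Along a further diagonal subsequence, each $\nu_{N,u}$ therefore converges weakly to a measure $\nu_u$ whose exponential moments are all finite, and

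$$\Psi(h,u)=\int R_h\,d\nu_u\qquad(h,u\in\mathcal H).\tag{19}$$

**Step 3: The measures are quadratic in $u$.** Choose points $u_1,\dots,u_n\in\mathcal H$ at which interpolation by polynomials of degree at most two is uniquely solvable. Let $q_1,\dots,q_n$ be the corresponding Lagrange polynomials. Step 1 gives $\Psi(h,u)=\sum_iq_i(u)\Psi(h,u_i)$. By (19), continuity in $h$, and uniqueness of Laplace transforms,

$$\nu_u=\sum_iq_i(u)\,\nu_{u_i}\qquad(u\in\mathcal H).$$

Let $\nu=\sum_i\nu_{u_i}$ and

$$F(x,u)=\sum_iq_i(u)\frac{d\nu_{u_i}}{d\nu}(x).$$

For $u\in\mathcal H$, this is a density of the nonnegative measure $\nu_u$. So, for $\nu$-almost every $x$, the polynomial $F(x,\cdot)$ is nonnegative on $\mathcal H$, and hence everywhere. Its coefficients are bounded in $x$, and its Hessian $M(x)$ is positive semidefinite.

For $h\in\mathcal H$, comparing Hessians in (19) gives $\int R_hM\,d\nu=H(\pi_h)$. Therefore

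$$\int R_h(x)F(x,h)\,d\nu(x)\le c,\qquad\int R_h(x)\,\tfrac12\operatorname{tr}\big(M(x)I^{-1}\big)\,d\nu(x)\ge\Gamma(\theta).\tag{20}$$

Both integrals are continuous in $h$, so (20) holds for every $h\in\mathbb R^d$.

**Step 4: Averaging over $h$.** Let $h\sim\mathcal N(0,tI^{-1})$. For fixed $x$, reweighting this law by $R_h(x)$ gives a multiple of a Gaussian law with covariance $\frac t{1+t}I^{-1}$. The mean of $F(x,\cdot)$ under that Gaussian law is its value at the center, which is nonnegative, plus $\frac t{1+t}\cdot\frac12\operatorname{tr}(M(x)I^{-1})$. Hence

$$\mathbb E_h\big[R_h(x)F(x,h)\big]\ge\frac t{1+t}\,\mathbb E_h[R_h(x)]\cdot\tfrac12\operatorname{tr}\big(M(x)I^{-1}\big).$$

Integrate with respect to $\nu$. All integrands are nonnegative, so Tonelli's theorem and (20) give $c\ge\frac t{1+t}\Gamma(\theta)$. Letting $t\to\infty$ contradicts (18). ∎

### B.3. Proof of Theorem 4

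Take $b=\sigma/((K+1)\Lambda)$, and define $a$ as in Appendix A.1. Fix an index $i$, let $t$ be the $i$-th coordinate of $\theta$, and hold the other coordinates of $\theta$ fixed. On this slice of $Q\cap\mathcal Z_0$, consider the map

$$T(t,\alpha)=(p_i+at,\ \alpha-by).$$

If two points have the same image, then (10) gives $\Delta t=0$ and $\Delta y=0$, and hence $\Delta\alpha=0$. So $T$ is injective.

The image of $T$ lies in a box with one side of length $2L(1+\Lambda)+a\sigma$ and $K$ sides of length $\sigma(1+\frac1{K+1})$. By (F2) and Fubini's theorem, the average of $|\det DT|$ over $Q$ is at most

$$e\big(2L(1+\Lambda)/\sigma+a\big)\le e\big(7+2K(K+1)\big)L^2\Lambda/\sigma.\tag{21}$$

Put $r=\partial y/\partial t$ and $B=-W_{\alpha\alpha}$. Since $W$ is concave in $\alpha$, we have $B\succeq0$. By (4) and the symmetry of $D$,

$$DT=\begin{pmatrix}W_{tt}+a&r^\top\\-br&\mathrm{Id}+bB\end{pmatrix}.$$

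Thus $\det DT=S\det(\mathrm{Id}+bB)$, where

$$S=W_{tt}+a+b\,r^\top(\mathrm{Id}+bB)^{-1}r.$$

In particular, $S\le|\det DT|$.

For $\pi\in\Pi^*(z)$, let $\omega=\partial\mathbf V(\pi,\theta)/\partial t$, so that $|\omega|^2\le KL^2$. Formula (6) gives $H_{ii}(\pi)\le W_{tt}+L(1+\Lambda)+2r\cdot\omega$. Also,

$$2r\cdot\omega\le b\,r^\top(\mathrm{Id}+bB)^{-1}r+|\omega|^2/b+\omega^\top B\omega.$$

Since $a\ge L(1+\Lambda)+KL^2/b$, it follows that

$$H_{ii}(\pi)\le|\det DT|+KL^2\operatorname{tr}B.$$

Each $y_k$ is nonincreasing in $\alpha_k$ and takes values in $[0,\Lambda]$. So the average of $B_{kk}$ over $Q$ is at most $\Lambda/\sigma$. Together with (21), this bounds the average of $H_{ii}(\pi^\circ(z))$ by $20(K+1)^2L^2\Lambda/\sigma$.

Finally, $H(\pi^\circ(z))\succeq0$ implies $\Gamma(z)\le\frac v2\operatorname{tr}H(\pi^\circ(z))$. Summing over $i$ proves the theorem. ∎

## Appendix C. Missing Proofs in Section 7

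### C.1. Proof of Proposition 1

The expectation of $c_k$ in period $t$ is an integral over trajectories. Its integrand has $t+2$ factors that depend on $\theta$: the initial density, $t$ transition densities, and $c_{k,\theta}$. The policy kernels do not depend on $\theta$.

By the Leibniz rule, a derivative of order at most three is a sum of at most $(t+2)^3$ terms. Each term has at most three differentiated factors. Integrate its absolute value backward in time. Undifferentiated densities and policy kernels integrate to one. Each of the remaining factors, of which there are at most four, contributes a constant.

The derivatives of the period-$t$ expectation up to order three are therefore $O((t+2)^3)$, uniformly over policies. Here Fubini's theorem justifies the differentiation, with third derivatives understood weakly. Multiplying by $\gamma^t$ and summing gives the claim. ∎

### C.2. Proof of Proposition 2

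Fix $\alpha$. Classify the parameters $\theta$ with $z=(\theta,\alpha)\in\mathcal Z_0$ according to the two sets

$$\{k:y_k>0\}\qquad\text{and}\qquad\{\pi\in\Pi_0:\mathcal L(\pi,y;z)=W(z)\}.$$

There are finitely many classes, so almost every such $\theta$ is a density point of its own class.

Fix such a $\theta$ and an optimal mixture $\pi$ of policies in $\Pi_0$. Each component with positive weight belongs to the second set. The slack of $\pi$ vanishes on the first set. Therefore $\ell_{z'}(\pi,z)=0$ for every $z'=(\theta',\alpha)$ with $\theta'$ in the same class.

Since $\theta$ is a density point, such $\theta'$ approach it from every direction. Lemma 1(c) gives $H(\pi)=0$, and so $\kappa(z)=0$. ∎

### C.3. Proof of Proposition 3

Let $\Theta=(1/4,3/4)$, and let $t_1,t_2,\dots$ enumerate its rational points. There is one period. The observed state is $j$ with probability $2^{-j}$. In state $j$, one action has mean reward $t_j$ and the other has mean reward $\theta$. The samples are Bernoulli($\theta$). Both assumptions hold.

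Fix an algorithm and an index $j$. For large $N$, consider the two parameters $t_j\pm1/(8\sqrt N)$. The Kullback–Leibler divergence between their data laws is at most $1/3$. By Pinsker's inequality, the total variation distance is below $1/2$.

At one of the two parameters, the algorithm therefore takes the wrong action in state $j$ with probability at least $1/4$. Its regret there is at least $2^{-j}/(32\sqrt N)$, which exceeds $1/(\sqrt N\log N)$ for large $N$.

The regret is continuous in $\theta$. Hence, for each $N_0\ge2$, the set

$$\big\{\theta:\ \mathrm{Regret}_0(N)>1/(\sqrt N\log N)\text{ for some }N\ge N_0\big\}$$

is open. It is also dense, since its closure contains every $t_j$. By Baire's theorem, the intersection of these sets over $N_0$ is dense. ∎
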